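# Class-Wise One-Class SVMs with a Lowered Threshold Estimate Smooth Supports at the Minimax Rate, up to Logarithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how accurately the support of a mixture can be recovered from labeled data, and whether Support Vector Machines (SVMs) reach that accuracy. We train one hard-margin Gaussian One-Class SVM per class and lower its threshold slightly. Suppose that each class has a density bounded below on a domain in $\mathbb R^d$ satisfying a rolling-ball condition. The domains may overlap. With bandwidth $\sigma=n^{-1/(d+1)}$, the false alarm probability and the largest distance from an accepted point to the support are both at most $n^{-2/(d+1)}$, up to logarithmic factors. This exponent is minimax optimal. Without labels, no method improves on $n^{-1/d}$ once there are at least $d+2$ classes. For densities bounded below on closed $d$-dimensional manifolds of positive reach, the same method with other parameters attains the optimal rate $n^{-2/d}$ up to logarithms, in any ambient dimension. Lowering the threshold matters. For a density bounded below on a ball in $\mathbb R^d$, the exact solution has at least of order $\min\{\sigma^{-4d/3},n/\log n\}$ support vectors, and these cause false alarms at the usual threshold.**

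***Index Terms*—Novelty detection, One-Class SVM, support estimation, minimax rates, labeling information.**

## I. Introduction

A novelty detector estimates the support of a distribution and reports the points that fall outside it. The One-Class SVM [1] with a Gaussian kernel is a standard tool for this task. Jumutc and Suykens [2] argued that it describes mixtures poorly. They proposed Supervised Novelty Detection (SND), which uses class labels to fit one decision function per component, and supported its advantage by experiments.

Their proposal raises two questions. Do labels contain information about the support that no unsupervised method can recover? And can an SVM extract all of it? As far as we know, no optimal rate of support estimation was known for the One-Class SVM even with a single class.

We answer both questions for smooth supports and densities bounded below, up to logarithmic factors. The error is the false alarm probability plus the largest distance from an accepted point to the support.

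- For classes that fill domains in $\mathbb R^d$, class-wise One-Class SVMs with a lowered threshold have error $n^{-2/(d+1)}$ (Theorem 1). For classes on closed $d$-dimensional manifolds, they have error $n^{-2/d}$ (Theorem 2).
- Both exponents are optimal. For $d+2$ or more possibly overlapping domains, every method that ignores the labels has worst-case error at least of order $n^{-1/d}$ (Theorem 3). Labels therefore reduce the sample size for accuracy $\epsilon$ from about $\epsilon^{-d}$ to about $\epsilon^{-(d+1)/2}$.
- For one class filling a domain, with $d\ge3$ and $\sigma=n^{-1/(d+1)}$, the usual threshold has expected false alarm probability at least $c/\log n$ (Theorem 4). Multiplying that threshold by $1-1/n$ gives the rate of Theorem 1.

In Theorems 1 and 2 the error is about $\sigma^2$, far below the width of the kernel. The proofs compare the SVM locally with an exact solution on the whole space or on a half-space.

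Section II states the problem and reviews earlier work. Section III develops the local comparison, and Section IV derives the rates. Section V counts support vectors. Section VI treats the coupled SND objective for separated classes, and Section VII concludes.

## II. Problem statement and related work

### A. Problem statement

We observe i.i.d. pairs $(x_1,y_1),\dots,(x_n,y_n)$ with labels in $\{1,\dots,n_c\}$. Put $Q_j(E)=\Pr(x\in E,\ y=j)$, and let $G_j$ be the support of $Q_j$. The mixture $P=\sum_jQ_j$ has support $G=\bigcup_jG_j$. We consider two models, with fixed constants $a,r_0>0$.

**(S) Solid classes.** Each $G_j\subset\mathbb R^d$ is compact, and $Q_j$ has density at least $a$ on it. For each $p\in\partial G_j$ there is a unit vector $e$ such that the ball of radius $r_0$ about $p+r_0e$ lies in $G_j$, and the open ball of radius $r_0$ about $p-r_0e$ misses $G_j$.

**(M) Manifold classes.** Each $G_j\subset\mathbb R^N$ is a compact $d$-dimensional $C^2$ submanifold without boundary, with reach at least $r_0$. The measure $Q_j$ has density at least $a$ with respect to its volume measure.

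Neither model restricts how different classes intersect. For an acceptance region $\hat G$, define

$$\mathrm{FA}(\hat G)=P(x\notin\hat G),\qquad \mathrm{Res}(\hat G)=\sup_{x\in\hat G}\mathrm{dist}(x,G).$$

Every outlier farther than $\mathrm{Res}$ from the support is detected, whatever the distribution of outliers.

Let $k(x,z)=\langle\Phi(x),\Phi(z)\rangle=e^{-|x-z|^2/2\sigma^2}$.

> **Algorithm 1: Class-wise One-Class SVM**
>
> **Input:** labeled data, bandwidth $\sigma$, slack $\delta\ge0$.
>
> 1. For each observed class $j$, minimize $\frac12\|w_j\|^2-\rho_j$ subject to $\langle w_j,\Phi(x_i)\rangle\ge\rho_j$ whenever $y_i=j$.
> 2. Set $f_j(x)=\langle w_j,\Phi(x)\rangle/\rho_j$.
> 3. Return $\hat G_\delta=\{x:\max_jf_j(x)\ge1-\delta\}$.

The usual threshold is $\delta=0$. The Karush-Kuhn-Tucker (KKT) conditions, with $i$ ranging over class $j$, read

$$f_j=\sum_i b_ik(x_i,\cdot),\quad b_i\ge0,\quad f_j(x_i)\ge1,\quad f_j(x_i)=1\ \text{ if } b_i>0. \tag{1}$$

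The points with $b_i>0$ are the support vectors. For distinct points the kernel matrix is positive definite, so Eq.(1) has a unique solution.

### B. Difference with other results

Vert and Vert [3] proved that the Gaussian One-Class SVM consistently estimates density level sets when its bandwidth decreases and its regularization is held fixed. We study the hard-margin problem, whose solution records only where the data lie. A lowered threshold already appears in the generalization bound of [1]. That bound controls false alarms but does not locate the accepted region. Other kernel approaches use artificial negative examples [4] or spectral regularization [5].

The exponents themselves are classical. Unions of small balls [6] give $n^{-1/d}$ up to logarithms. The exponent $2/(d+1)$ is minimax for twice differentiable boundaries [7] and is attained by the $r$-convex hull [8]. The exponent $2/d$ is minimax for manifolds [9]. Our contribution is that the SVM attains these exponents, and that for a mixture of solid classes the optimal exponent depends on whether labels are available. The benefit of labels has also been studied in a graph model of representation learning [10].

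The exponent $4/3$ was predicted heuristically by Abbott and Machta [11] in a related problem, the number of atoms of a capacity-achieving channel input. The idea that a nearly flat Gaussian mixture must have many atoms was used for that problem in [12]. Our exponential weights follow the idea of Combes and Thomas [13].

## III. Flat case

### A. Notation

In this section the bandwidth is 1. The positive constants $C,c$ depend only on $d$ and may change between occurrences. We write $B(x,r)$ for a closed ball, $B_r=B(0,r)$, and $u_-=\max(-u,0)$. The standard normal density is $\varphi$ on $\mathbb R^d$ and $\varphi_1$ on $\mathbb R$.

Call a locally finite signed measure $\eta$ *tame* if $|\eta|(B(x,1))\le C$ for all $x$. Summing over unit cubes shows that $u=\varphi*\eta$ is entire and that, for real $x,y$,

$$|u(x)|+|\nabla u(x)|\le C,\qquad |u(x+iy)|\le Ce^{|y|^2/2}. \tag{2}$$

We use two facts about a positive measure $\mu$.

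**(T1)** If $\varphi*\mu\le2$ on $\mathrm{supp}\,\mu$, then $\mu$ is tame. To see this, evaluate $\varphi*\mu$ at a support point in the given unit ball.

**(T2)** If $\mu$ is tame and $\varphi*\mu(z)\ge1/2$, then $\mu(B(z,M))\ge1/4$. Here $M$ is a constant so large that mass outside this ball contributes at most $1/4$.

Let $\Omega\ge1$ be a parameter exceeding a sufficiently large constant, and put $D=\Omega^3$. We write $\varepsilon_\Omega$ for any nonnegative quantity bounded by $Ce^{-c\Omega^2}$. Such a quantity absorbs fixed powers of $\Omega$. Define the weight

$$W(x)=\Big(\frac1d\sum_{l=1}^d\cosh(2x_l/\Omega)\Big)^{-1}.$$

It satisfies $W(0)=1$, $W(x)\le2d\,e^{-2|x|_\infty/\Omega}$ and $W(x)\le e^{2|x-y|}W(y)$. Hence $e^{-|x|^2/2}\le CW(x)$, and for tame $\eta$,

$$\int W\,d|\eta|\le C\Omega^d,\qquad \int_{|x|>D/2}W\,d|\eta|\le\varepsilon_\Omega. \tag{3}$$

### B. Illustrative example

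Suppose that the data fill a half-line. The SVM then places positive weight exactly at the endpoint. This is what will pin its decision boundary to the boundary of the support.

*Lemma 1:* There is a tame positive measure $\mu_1$ on $[0,\infty)$ such that $\varphi_1*\mu_1\ge1$ on $[0,\infty)$, with equality on $\mathrm{supp}\,\mu_1$, and $\mu_1(\{0\})>0$.

*Proof:* Minimize $\iint\varphi_1(x-y)\,d\mu\,d\mu-2\mu([0,L])$ over positive measures on $[0,L]$. A minimizer exists by weak compactness. The first-order conditions give $\varphi_1*\mu\ge1$ on $[0,L]$, with equality on the support.

By (T1) the minimizers are uniformly tame. Along a sequence $L\to\infty$ they converge vaguely to a measure $\mu_1$, and their convolutions converge locally uniformly. Both conditions pass to the limit.

The function $g=\varphi_1*\mu_1$ is analytic and tends to $0$ at $-\infty$. Thus $\{g=1\}$, and with it the support, is discrete. The support is also unbounded, since $g\ge1$ on the half-line. At its smallest point $s$,

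$$g'(s)=\int(y-s)\varphi_1(s-y)\,d\mu_1(y)>0.$$

So $g<1$ immediately to the left of $s$, which forces $s=0$. ∎

### C. Two weighted inequalities

The first inequality says that the kernel remains almost positive definite after localization by $W$.

*Lemma 2:* For tame $\eta$, $\ \int W\,(\varphi*\eta)\,d\eta\ge-\varepsilon_\Omega$.

*Proof:* We have $1/W(y)=\frac1{2d}\sum_ve^{2v\cdot y}$, where $v$ runs over the vectors $\pm e_l/\Omega$. The measure $d\zeta_v=e^{v\cdot x}W\,d\eta$ has total variation at most $C\Omega^d$. Insert $W(y)/W(y)$ into the absolutely convergent integral $\iint W(x)\varphi(x-y)\,d\eta(x)\,d\eta(y)$. It becomes

$$\frac1{2d}\sum_v\iint\varphi(x-y)e^{-v\cdot(x-y)}\,d\zeta_v(x)\,d\zeta_v(y).$$

Since $\varphi(z)e^{-v\cdot z}=e^{|v|^2/2}\varphi(z+v)$, each double integral equals

$$\frac{e^{|v|^2/2}}{(2\pi)^d}\int|\hat\zeta_v(\xi)|^2e^{-|\xi|^2/2}\cos(v\cdot\xi)\,d\xi.$$

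The integrand is nonnegative for $|\xi|\le\Omega$. The rest of the integral is at most $C\Omega^{2d}e^{-\Omega^2/4}$ in absolute value. ∎

The second inequality adapts the classical Nikolskii and Plancherel-Pólya inequalities for band-limited functions. Put $\mathrm{osc}_hu(x)=\sup_{|z|\le h}|u(x+z)-u(x)|$.

*Lemma 3:* Let $u=\varphi*\eta$ with $\eta$ tame, and let $h\Omega\le1$. Then

$$|u(0)|\le C\Omega^d\int e^{-|x|^2/2}|u|\,dx+\varepsilon_\Omega, \tag{4}$$

$$\int W\,\mathrm{osc}_hu\,dx\le Ch\Omega\int W|u|\,dx+\varepsilon_\Omega. \tag{5}$$

*Proof:* Fix an even Schwartz function $\theta$ with $0\le\hat\theta\le1$ and $\hat\theta=1$ on $B_1$. Put $\Theta(x)=\Omega^d\theta(\Omega x)e^{-|x|^2/2}$. Then $\hat\Theta=\hat\theta(\cdot/\Omega)*\varphi$ lies in $[0,1]$, and $1-\hat\Theta\le\varepsilon_\Omega$ on $B_{\Omega/2}$.

By Fourier inversion, $E=\varphi-\Theta*\varphi$ satisfies $|E|\le\varepsilon_\Omega$. A direct estimate gives $|E(x)|\le C\Omega^de^{-|x|^2/4}$. The geometric mean of these bounds is $\varepsilon_\Omega e^{-|x|^2/8}$. Consequently

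$$|u-\Theta*u|=|E*\eta|\le\varepsilon_\Omega.$$

This proves Eq.(4), and it gives $\mathrm{osc}_hu\le(\mathrm{osc}_h\Theta)*|u|+\varepsilon_\Omega$. By the mean value theorem,

$$\mathrm{osc}_h\Theta(x)\le Ch\,\Omega^{d+1}(1+\Omega|x|)^{-d-1}e^{-2|x|}.$$

Integrating against $W$ and using $W(x)\le e^{2|x-y|}W(y)$ proves Eq.(5). ∎

### D. Interior and edge

Deep inside the data, the decision function is almost exactly at its threshold.

*Lemma 4:* There is a constant $c_0>0$ with the following property. Let $\mu\ge0$ be tame, $f=\varphi*\mu$ and $t\ge0$. Suppose that $f\le1+t$ on $B_D\cap\mathrm{supp}\,\mu$. Suppose also that every point of $B_D$ is within $c_0/\Omega$ of a point where $f\ge1-t$. Then

$$|f(0)-1|\le C\Omega^{2d}t+\varepsilon_\Omega.$$

*Proof:* Put $u=f-1=\varphi*(\mu-dx)$. Lemma 2 and Eq.(3) give

$$\int Wu\,dx\le\int Wu\,d\mu+\varepsilon_\Omega\le C\Omega^dt+\varepsilon_\Omega.$$

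On $B_D$ we have $u_-\le t+\mathrm{osc}_hu$ with $h=c_0/\Omega$. For small $c_0$, Eqs.(3) and (5) give

$$\int Wu_-\,dx\le\frac14\int W|u|\,dx+C\Omega^dt+\varepsilon_\Omega.$$

Since $|u|=u+2u_-$, we obtain $\int W|u|\,dx\le C\Omega^dt+\varepsilon_\Omega$. Now apply Eq.(4). ∎

At a flat edge the function is again close to its threshold, and it falls at a definite rate outside. Write $x=(x_1,x')$ and $H=\{x_1\ge0\}$.

*Lemma 5:* Let $\mu\ge0$ be tame and supported in $H$, and let $f=\varphi*\mu$. Let $0\le t,v\le c$. Suppose that $f\le1+t$ on $\mathrm{supp}\,\mu$ and that $H\cap B_D\cap\{f<1-t\}$ has volume at most $v$. Then for every $s\ge0$,

$$f(-se_1)\le1+C\Omega^{2d+2}(t+v)+\varepsilon_\Omega-c\min(s,1).$$

*Proof:* Let $\mu^*=\mu_1\otimes dx'$ and $f^*=\varphi*\mu^*$. By Lemma 1, $f^*\ge1$ on $H$ and $f^*=1$ on $\mathrm{supp}\,\mu^*$. Lemma 2 applied to $\mu-\mu^*$ gives

$$\int W(f-1)\,d\mu^*\le\int W(f-f^*)\,d\mu+\varepsilon_\Omega\le C\Omega^dt+\varepsilon_\Omega. \tag{6}$$

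Next we bound the negative part of $f-1$. For $|x'|\le D/2$, let $\ell(x')$ be the length of $\{x_1\in[0,D/2]:f(x_1,x')<1-t\}$. Then $\int\ell\,dx'\le v$. Since $f$ is nonnegative and Lipschitz,

$$1-f(x_1,x')\le t+C\ell(x')\qquad\text{for all }x_1\in[0,D/2].$$

Together with $\mu_1([0,D/2])\le CD$ and Eq.(3), this yields

$$\int W(f-1)_-\,d\mu^*\le C\Omega^dt+CDv+\varepsilon_\Omega.$$

By Eq.(6), a bound of the same form holds for $\int W|f-1|\,d\mu^*$. We keep only the contribution of the atom of $\mu_1$ at zero:

$$\int W(0,x')\,|f(0,x')-1|\,dx'\le C\Omega^dt+C\Omega^3v+\varepsilon_\Omega.$$

The function $f(0,\cdot)-1$ is the Gaussian convolution of a tame measure on $\mathbb R^{d-1}$, namely the projection of $\varphi_1(y_1)\,d\mu(y)$ minus Lebesgue measure. Eq.(4) in dimension $d-1$ therefore gives

$$|f(0)-1|\le C\Omega^{2d+2}(t+v)+\varepsilon_\Omega.$$

For $d=1$ this is already the preceding display.

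Finally, since $t$ and $v$ are small, some $z\in B((M+2)e_1,1)$ has $f(z)\ge1/2$. By (T2), $\mu$ gives mass at least $1/4$ to $\{y_1\ge1,\ |y|\le2M+3\}$. We have $\varphi(y+se_1)\le\varphi(y)e^{-sy_1}$, and $y_1\ge0$ on $\mathrm{supp}\,\mu$. Hence

$$f(-se_1)\le f(0)-\int\varphi(y)(1-e^{-sy_1})\,d\mu(y)\le f(0)-c\min(s,1).\qquad∎$$

## IV. Multi-class case

From now on constants may also depend on $a$, $r_0$ and $n_c$, but not on $N$. We write $\Lambda$ for a power of $\log n$ whose exponent depends only on $d$ and may increase between occurrences.

In model (M) we use two standard facts about the tangent plane $T_p$ at $p\in G_j$. First, $\mathrm{dist}(x,T_p)\le|x-p|^2/2r_0$ for $x\in G_j$ [14]. Second, for $r\le r_0/4$, the projection of $G_j\cap B(p,r)$ onto $T_p$ contains $T_p\cap B(p,r/2)$ [15].

In both models, $Q_j(B(p,r))\ge cr^d$ for $p\in G_j$ and $r\le r_0/4$. A maximal $r$-separated subset of $G_j$ thus has at most $Cr^{-d}$ points. A union bound over such a subset shows that the following event has probability at least $1-1/(2n)$.

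**(E1)** Every point of every $G_j$ is within $C(\log n/n)^{1/d}$ of a sample point of class $j$.

In the proofs of Theorems 1 and 2, lengths are measured in units of $\sigma$. We take $\Omega=C\sqrt{\log n}$, with $C$ so large that the terms $\varepsilon_\Omega$ in Lemmas 4 and 5 are at most $n^{-3}$. Then $D^2$ is of order $\log^3n$.

### A. Solid classes

*Theorem 1:* Assume (S). Fix $0<\kappa<1/d$, and let $\sigma=n^{-\kappa}$ and $1/n\le\delta\le\sigma$. For $n\ge n_0(d,a,r_0,n_c,\kappa)$, with probability at least $1-1/n$,

$$\mathrm{FA}(\hat G_\delta)\le\frac{\Lambda}{n\sigma^{d-1}},\qquad \mathrm{Res}(\hat G_\delta)\le\Lambda\Big(\sigma^2+\frac1{n\sigma^{d-1}}\Big).$$

For $\kappa=1/(d+1)$, both are at most $\Lambda n^{-2/(d+1)}$.

*Proof:* It suffices to treat each class separately. Fix $j$, and put $f=f_j$ and $t=n^{-2}$. We use only the following relaxation of Eq.(1):

$$f=\sum_ib_ik(x_i,\cdot),\quad b_i\ge0,\quad f(x_i)\ge1-t,\quad f(x_i)\le1+t\ \text{ if }b_i>0. \tag{7}$$

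Thus $f=\varphi*\mu$, where $\mu=(2\pi)^{d/2}\sum_ib_i\delta_{x_i}$ is tame by (T1). Also $b_i\le2$.

*Step 1: A local bound.* We use the $\epsilon$-net theorem [16]. For a family of VC dimension $V$, with probability at least $1-1/(2n)$, every member that misses the sample has probability at most $CV\log n/n$.

Apply it to the sets $(B\cap\{q<0\})\times\{j\}$, where $B$ is a ball and $q$ is a polynomial of degree at most $m=\lceil\log^4n\rceil$. Their VC dimension is $O(m^d)$. Assume this event and (E1).

On any ball $B$ of radius $D$, Eq.(2) and Cauchy's estimate along complex lines show that the Taylor polynomial $q$ of degree $m$ at the center satisfies

$$|f-q|\le Ce^{2D^2}2^{-m}\le t.$$

By Eq.(7), the set $B\cap\{q<1-2t\}$ contains no sample point of class $j$. Hence

$$Q_j\big(B\cap\{f<1-3t\}\big)\le\Lambda/n. \tag{8}$$

*Step 2: False alarms.* Since $\kappa<1/d$, the distance in (E1) is $o(1/\Omega)$ in our units. Lemma 4 therefore applies around every point of $G_j$ farther than $D$ from $\partial G_j$. At all these points $f\ge1-1/(2n)$.

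By (S), $\partial G_j$ consists of boundedly many Lipschitz graphs. The remaining points of $G_j$ are thus covered by $C\sigma^{1-d}$ balls of radius $D$. Eq.(8) gives

$$Q_j\big(f<1-1/(2n)\big)\le\Lambda\sigma^{1-d}/n. \tag{9}$$

*Step 3: Resolution.* Let $x$ be at distance $s>0$ from $G_j$, with nearest point $p$. Then $x=p-se$, where $e$ is the vector from (S). Put $\tau=9D^2\sigma/(2r_0)$, which tends to zero. The two rolling balls show that, within $B(p,3D)$,

$$\{z:\langle z-p,e\rangle\ge\tau\}\subseteq G_j\subseteq\{z:\langle z-p,e\rangle\ge-\tau\}.$$

Choose the origin at $p-\tau e$ and take $e_1=e$, so that the larger half-space is $H$.

Let $\tilde f$ be the part of $f$ contributed by support vectors in $B(p,3D)$. These lie in $H$. Every other support vector is at distance at least $D$ from $B_D$, and at least $\max(s,3D-s)\ge D$ from $x$. Thus

$$0\le f-\tilde f\le2ne^{-D^2/2}\le t\qquad\text{on }B_D\cup\{x\}.$$

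The set $(H\cap B_D)\setminus G_j$ lies in a slab of width $2\tau$. By Eq.(8) and the lower bound on the density, $H\cap B_D\cap\{\tilde f<1-4t\}$ has volume at most

$$v=C\tau D^{d-1}+\frac{\Lambda}{an\sigma^d}\le\Lambda\Big(\sigma+\frac1{n\sigma^d}\Big).$$

For $s\ge\tau$, Lemma 5 with tolerance $4t$ now gives

$$f(x)\le1+\Lambda\Big(\sigma+\frac1{n\sigma^d}\Big)-c\min(s-\tau,1).$$

The middle term tends to zero, and $\delta\le\sigma$. So $f(x)\ge1-\delta$ implies $s\le\Lambda(\sigma+1/(n\sigma^d))$. Multiplying by $\sigma$ restores the original units. ∎

*Remark 1:* The proof applies to any numerical solution satisfying Eq.(7). It also covers the soft-margin problem of [1] with parameter $\nu\le c/(n\sigma^d)$. Indeed, $f\ge1/2$ on a ball of radius $c/\sigma$, so integration gives $\sum_ib_i\ge c\sigma^{-d}$. The normalized dual weights are then at most $C\sigma^d$, and they satisfy the box constraints.

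### B. Classes on manifolds

*Theorem 2:* Assume (M). Let

$$\sigma=(\log n)\Big(\frac{\log n}n\Big)^{1/d},\qquad\delta=\sigma^2(\log n)^{d+7}.$$

For $n\ge n_0(d,a,r_0,n_c)$, with probability at least $1-1/n$,

$$G\subseteq\hat G_\delta,\qquad\mathrm{Res}(\hat G_\delta)\le3\sigma\sqrt\delta\le\Lambda n^{-2/d}.$$

*Proof:* Assume (E1), and put $f=f_j$. Take any $p\in G_j$ as the origin, and write $\bar x$ for the projection of $x$ onto $T_p$. The points of $G_j\cap B_{4D}$ are within $\tau=8D^2\sigma/r_0$ of $T_p$. On $T_p$ define

$$\tilde f(z)=\sum_{x_i\in B_{4D}}b_ie^{-|z-\bar x_i|^2/2}.$$

The support vectors in this sum that project into a given unit ball are at mutual distance at most 3. By Eq.(1) their weights sum to at most $e^{9/2}$. So $\tilde f$ is the Gaussian convolution of a tame measure on $T_p$.

Projection changes squared distances within $G_j\cap B_{4D}$ by at most $4\tau^2$. Therefore, for $x\in G_j\cap B_{3D}$,

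$$|f(x)-\tilde f(\bar x)|\le C\tau^2+ne^{-D^2/2}\le t,\qquad\text{where }t=C\tau^2.$$

In particular $\tilde f\le1+t$ at the projected support vectors in $B_D$. Each point of $T_p\cap B_D$ is the projection of a point of $G_j\cap B_{2D}$. By (E1), it is within $C/\log n\le c_0/\Omega$ of a projected sample point at which $\tilde f\ge1-t$. Lemma 4 gives

$$|\tilde f(0)-1|\le C\Omega^{2d}\tau^2+n^{-3}\le C\sigma^2(\log n)^{d+6}=o(\delta).$$

Hence $f(p)\ge1-\delta$, which proves the inclusion.

Now let $x$ be at distance $s\ge3\sqrt\delta$ from $G_j$, and let $p$ be a nearest point. Then $x-p$ is orthogonal to $T_p$. The support vectors outside $B_{4D}$ are at distance at least $\max(s,4D-s)\ge2D$ from $x$. Since $\tau=o(\sqrt\delta)$,

$$f(x)\le e^{-(s-\tau)^2/2}\tilde f(0)+ne^{-2D^2}\le e^{-2\delta}+o(\delta)<1-\delta.\qquad∎$$

### C. Lower bounds and the value of labels

Parts (a) and (b) below are versions, for our loss, of the known bounds [7], [9]. Part (c) shows what is lost without labels.

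*Theorem 3:* Let $a,r_0$ be sufficiently small in terms of $d$ and $n_c$, and let $n$ be large. For every estimator there is a distribution in the model under which $\mathrm{FA}+\mathrm{Res}\ge c\,r_n$ with probability at least $1/4$, where:

(a) $r_n=n^{-2/(d+1)}$ in model (S);

(b) $r_n=n^{-2/d}$ in model (M), with $N>d$;

(c) $r_n=n^{-1/d}$ in model (S), if $n_c\ge d+2$ and the estimator does not see the labels.

*Proof:* Put $\epsilon=c\,r_n$ with $c$ small. In each case we construct a base distribution with mixture $P_0$, a set $U$ with $P_0(U)\ge c\epsilon$, and an alternative for each $z\in U$. The support of the alternative is at distance at least $\epsilon$ from $z$. One observation under the alternative is within total variation $1/(4n)$ of one under the base distribution.

This suffices. Suppose that under the base distribution $\mathrm{FA}\le P_0(U)/4$ with probability at least $3/4$, since otherwise we are done. Then $\mathbb E\,P_0(U\cap\hat G)\ge\frac9{16}P_0(U)$, so some $z\in U$ is accepted with probability at least $1/2$. Under its alternative, $z$ is accepted with probability at least $1/4$, and then $\mathrm{Res}\ge\epsilon$.

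For (a) and (b), all classes have the same distribution and equal weights. Fix a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[4,\infty)$. Dent the unit sphere by giving it, in direction $\vartheta$, the radius

$$1-2\epsilon\,\chi\big(|\vartheta-z/|z||^2/\epsilon\big).$$

This perturbation is small in $C^1$ and bounded in $C^2$, so the reach stays bounded below.

For (a), let $P_0$ be uniform on the unit ball and $U=\{1-\epsilon/2\le|z|\le1\}$. The alternative is uniform inside the dented sphere. The total variation is at most $C\epsilon^{(d+1)/2}$.

For (b), let $P_0$ be uniform on the unit sphere $U$ in $\mathbb R^{d+1}$. The alternative is its radial image on the dented sphere. The total variation is at most $C\epsilon^{d/2}$.

For (c), let every base class be uniform on $B_4$, and let $U=B_1$. Let $v_0,\dots,v_d$ be the unit vertices of a regular simplex, so that $\max_l\langle x,v_l\rangle\ge|x|/d$. The alternative has the class supports

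$$B(z+(1+\epsilon)v_l,1)\quad(0\le l\le d),\qquad B_4\cap\{x:|x-z|\ge1/d\}.$$

Any further classes repeat the last support. If $3d\epsilon\le|x|\le1/d$, then for the best $l$,

$$|x-(1+\epsilon)v_l|^2-1\le|x|^2-2|x|/d+3\epsilon\le0.$$

So the union of the supports is $B_4$ minus a hole contained in $B(z,3d\epsilon)$, and its distance from $z$ is $\epsilon$. Draw a point uniformly from this union, and draw its label uniformly among the classes containing it. Then (S) holds. Without labels, the total variation from $P_0$ is at most $C\epsilon^d$. ∎

By (E1), the union of balls of radius $C(\log n/n)^{1/d}$ around the sample matches part (c) up to a logarithmic factor. For $d\ge2$ and $n_c\ge d+2$, the labeled and unlabeled minimax exponents are therefore different.

## V. Number of support vectors

Lemma 4 shows that the decision function is extremely flat inside the data. Such flatness requires support vectors spaced much more closely than the bandwidth.

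*Theorem 4:* Let there be one class, with a density on $\mathbb R^d$ that is at least $a$ on a ball of radius $r_0$. For large $n$ and any $\sigma>0$, with probability at least $1-1/n$, the exact solution of Eq.(1) has at least

$$c\min\{\sigma^{-4d/3},\ n/\log n\}$$

support vectors. With the usual threshold,

$$\mathbb E\,\mathrm{FA}(\hat G_0)\ge c\min\Big\{\frac1{n\sigma^{4d/3}},\ \frac1{\log n}\Big\}.$$

*Proof:* In units of $\sigma$, the ball has radius $R=r_0/\sigma$. As in (E1), with the stated probability each of its points is within $h=C(\log n/n)^{1/d}/\sigma$ of the sample. Write the solution as $f=\varphi*\mu$, and put

$$\Omega=\min\{(R/4)^{1/3},\ c_0/h\}.$$

We claim that every point $z$ of the concentric ball of radius $R/2$ is within $C/\Omega$ of a support vector. Comparing volumes then gives at least $c(R\Omega)^d$ support vectors, as required.

If $\Omega$ is below a fixed constant, (T2) gives a support vector within $h+M\le C/\Omega$ of $z$. Otherwise take $z$ as the origin. Lemma 4 with $t=0$, applied around each point of $B_\Omega$, gives $|f-1|\le\varepsilon_\Omega$ on $B_\Omega$.

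We use a test function of the kind used to bound covering radii of designs [17]. Let $\theta_1$ be a nonzero real Schwartz function with spectrum in $B_{1/2}$. Put $\psi(x)=(C_1^2-|x|^2)\theta_1(x)^2$, with $C_1$ so large that $\int\psi>0$. Its spectrum lies in $B_1$. Define

$$\psi_\omega(x)=\psi(\omega x)e^{-|x|^2/4}.$$

The function $e^{i\xi\cdot x-|x|^2/4}$ is the convolution of $\varphi$ with $2^{d/2}e^{|\xi|^2+2i\xi\cdot y-|y|^2/2}$. By Fourier inversion, $\psi_\omega=\varphi*\lambda$ for a function satisfying $|\lambda(y)|\le Ce^{\omega^2-|y|^2/2}$. Hence

$$\Big|\int\psi_\omega\,d\mu-\int\psi_\omega\,dx\Big|=\Big|\int\lambda\,(f-1)\,dy\Big|\le e^{\omega^2}\varepsilon_\Omega.$$

Choose $\omega$ to be a small constant multiple of $\Omega$. The right side is then at most $Ce^{-c\Omega^2}$, whereas $\int\psi_\omega\,dx\ge c\omega^{-d}$ for large $\Omega$. Thus $\int\psi_\omega\,d\mu>0$. Since $\psi_\omega\le0$ outside $B_{C_1/\omega}$, that ball contains a support vector. This proves the claim.

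For false alarms we use the standard leave-one-out argument on $n+1$ points. If the solution computed without $x_i$ accepts $x_i$, it satisfies Eq.(1) for the full sample. By uniqueness, $b_i=0$. Every support vector is therefore rejected when it is left out. By exchangeability, $\mathbb E\,\mathrm{FA}(\hat G_0)$ is at least the expected number of support vectors among $n+1$ points, divided by $n+1$. ∎

At $\sigma=n^{-1/(d+1)}$ the lower bound is of order $n^{-1/3}$ for $d=1$, $n^{-1/9}$ for $d=2$, and $1/\log n$ for $d\ge3$. In model (S), the slack $\delta=1/n$ reduces the false alarm probability to $\Lambda n^{-2/(d+1)}$.

## VI. Algorithms and explanations

### A. Coupling term

Algorithm 1 has no interaction between classes. The binary SND problem of [2], with hard margins and extended directly to $n_c\ge2$ classes, is

$$\min_{w,\rho}\ \frac\gamma2\sum_j\|w_j\|^2+\sum_{j<l}\langle w_j,w_l\rangle-\sum_j\rho_j, \tag{10}$$

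subject to $\langle w_j,\Phi(x_i)\rangle\ge\rho_j$ if $y_i=j$, and $\langle w_j,\Phi(x_i)\rangle\le\rho_j$ otherwise.

*Corollary 1:* Assume (S), let $\gamma>1$, and suppose that the supports are at mutual distance at least $\Delta>0$. Then Theorem 1 also holds when the functions $f_j=\langle w_j,\Phi(\cdot)\rangle/\rho_j$ come from Eq.(10). Here $n_0$ depends also on $\Delta$.

*Proof:* First drop the constraints with $y_i\ne j$, and regard each $w_j$ as a function. The relaxed problem has a unique solution. Its KKT conditions give

$$w_j=g\Big(F_j-\frac1{\gamma+n_c-2}\sum_{l\ne j}F_l\Big).$$

Here $g>0$ is the diagonal entry of $((\gamma-1)I+\mathbf 1\mathbf 1^T)^{-1}$. The function $F_j$ is a convex combination of kernels centered at points of class $j$ where $w_j=\rho_j$.

For $l\ne j$ we have $F_l\le\beta$ on $G_j$, where $\beta=e^{-\Delta^2/2\sigma^2}$ decays faster than any power of $1/n$. Some weight in $F_j$ is at least $1/n$. Hence $\rho_j\ge g(1/n-n_c\beta)\ge g/(2n)$. On the other classes $w_j\le g\beta<\rho_j$. The dropped constraints therefore hold, and this is the solution of Eq.(10).

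The function $f=gF_j/\rho_j$ satisfies $f_j\le f$ everywhere, and $f-f_j\le2nn_c\beta\le n^{-2}$ on $G_j$. So $f$ satisfies Eq.(7). Step 3 of the proof of Theorem 1 gives the resolution bound, and Eq.(9) gives the false alarm bound. ∎

### B. An outlier between two classes

The motivating example of [2] is an outlier between two class centroids. Our lemmas make it quantitative. Take $\sigma=n^{-1/(d+1)}$ and $\delta=1/n$. Let two equally likely classes be uniform on unit balls separated by a gap of $\sigma/\log n$.

By Theorem 1, Algorithm 1 rejects the midpoint with high probability. Now train a single One-Class SVM, with the same parameters, on the pooled data. In units of $\sigma$, on the event (E1), every point within $D$ of the midpoint is within $O(1/\log n)$ of the sample. Lemma 4 gives $f\ge1-n^{-3}$ at the midpoint, so the pooled SVM accepts it.

## VII. Conclusion and future work

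In models (S) and (M), class-wise Gaussian One-Class SVMs with a lowered threshold are minimax optimal up to logarithms. For solid classes with $d\ge2$ and $n_c\ge d+2$, their rate is unattainable without labels.

Three questions remain open. We have not proved optimal rates for boundaries with more than two derivatives. We have not analyzed the coupled objective when supports overlap. Finally, Theorem 4 is only a lower bound, although the heuristic of [11] suggests that its exponent $4/3$ is sharp.
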